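# The Number of Prototypes Needed to Detect Changes in Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of graphs without vertex correspondence can be monitored by replacing each graph with its edit distances to a set of prototypes. The guarantees for this approach assume a bi-Lipschitz embedding, which for categorical attributes means an injective one. We determine how many prototypes this requires, up to logarithmic factors in the exponent. For graphs on $N$ vertices the number lies between $e^{cN}$ and $e^{CN\log^3N}$, whereas $O(N^2)$ suffice with identified vertices or real-valued prototypes. The lower bound comes from a single change of distribution, between supports that are $cN$ edits apart, which no subexponential set of prototypes can reveal in subexponential time. In contrast, $O(N^2/\log N)$ random prototypes determine every graph up to $N^{3/2+\varepsilon}$ edits, and determine a noisy graph exactly with high probability. This order is optimal.

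## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal A$, $q$ | Attribute alphabet and its size |
| $\Omega$, $n$ | Set of positions and its size |
| $X\triangle Y$ | Positions at which arrays $X,Y$ differ |
| $\mathcal G$, $d(\cdot,\cdot)$ | Graphs on $N$ vertices and their edit distance |
| $R$, $M$ | Set of prototypes and its size |
| $\zeta(\cdot)$ | Dissimilarity representation |
| $M^*(N)$ | Least $M$ for which $\zeta$ can be injective |
| $Q,\widetilde Q$ | Distributions before and after the change time $\tau$ |

## I. Introduction

Graphs with non-identified vertices have no natural coordinates. The dissimilarity representation supplies coordinates by measuring distances to prototype graphs [2], [3]. Zambon, Alippi and Livi [1] built a general change detection methodology on it: embed each graph of the stream, then monitor the resulting vectors.

Their theory relates changes in the two domains under the assumption, called (A3), that the embedding is bi-Lipschitz. One of the two inequalities follows from the triangle inequality. The other says that the embedding loses no change, and it is verified in [1] only for identified vertices. We ask how many prototypes it takes in the setting that motivates the methodology, where vertices are not identified. We treat categorical attributes with 0–1 costs, the type used for molecules in [1].

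### A. Problem formulation

Fix an alphabet $\mathcal A=\{0,\dots,q-1\}$ with $q\ge2$, where $0$ is the null attribute. The set $\Omega$ of *positions* consists of the two-element subsets of $[N]$, together with the singletons if vertices carry attributes. Thus $\binom N2\le n=|\Omega|\le N^2$.

An *array* is a map $X:\Omega\to\mathcal A$. A permutation $\pi\in S_N$ acts by $(\pi X)(\pi e)=X(e)$. A *graph* $g\in\mathcal G$ is an orbit of arrays, which we call its *copies*. Smaller graphs are padded with null vertices. Ordinary unlabelled graphs are the case $q=2$ without singletons.

The unit-cost edit distance and the dissimilarity representation are

$$d(g,f)=\min_{X\in g,\;Y\in f}|X\triangle Y|,\qquad \zeta(g)=\big(d(g,r)\big)_{r\in R},\quad R\subseteq\mathcal G .$$

The graph alignment metric [4] with 0–1 costs is a multiple of $\sqrt d$, so it carries the same information.

A stream consists of independent graphs $g_t$, with law $Q$ for $t<\tau$ and law $\widetilde Q\neq Q$ for $t\ge\tau$. A detector sees only $y_t=\zeta(g_t)$. Since $\mathcal G$ is finite, the following are equivalent:

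- Assumption (A3) holds with some constants.
- Every change of the law of $g_t$ changes the law of $y_t$.
- The map $\zeta$ is injective.

Let $M^*(N)$ be the least size of such a set $R$, that is, the metric dimension of $(\mathcal G,d)$.

Throughout, $N$ is large. Positive constants $c,C$ and implied constants may depend on $q$ and on other parameters declared fixed.

### B. Contribution and paper organization

To our knowledge, only the immediate bounds on $M^*(N)$ were available: $\Omega(N^2/\log N)$ by counting, and $e^{O(N^2)}$ by taking $R=\mathcal G$. We prove the following.

- $M^*(N)=\exp(N^{1+o(1)})$, so both immediate bounds are far from the truth.
- One fixed change, between graphs of logarithmic degree, defeats every method of selecting subexponentially many prototypes.
- For large changes, and for noisy graphs, the right number of prototypes is $\Theta(N^2/\log N)$.

Section II reviews related work. Section III presents the two constructions and the main theorem. Section IV treats random prototypes, and Section V concludes. Appendix A contains two auxiliary facts, and Appendices B–D contain the proofs.

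## II. Related work

Edit distance embeddings were developed by Riesen and Bunke [3]. After [1], graph embeddings were used for change-point analysis [5] and for learning under concept drift [6]. Graph random neural features [7] separate graphs by using maps other than edit distances.

With identified vertices, our question is the coin-weighing or static Mastermind problem, which goes back to Erdős and Rényi [8]. Jiang and Polyanskii [9] showed that its answer is $(2+o(1))n/\log_q n$.

With real attributes, the closest result is due to Cahill, Iverson, Mixon and Packer [10, Cor. 13]. It implies that the zero graph and $N(N-1)$ generic prototypes separate all weighted graphs. The proof uses the fact that ties between alignments have measure zero. For categorical prototypes, ties are the whole difficulty. Likewise, two homomorphism counts determine a graph of given order [11], but those test graphs may be very large and the counts are not polynomially bounded.

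Our lower bound encodes linear equations by gadgets of Cai–Fürer–Immerman type [12]. Versions of those graphs that are far apart in edit distance are known to fool relaxations of graph isomorphism [13], [14]. Exact edit distance is not such a relaxation, since any pair $g\ne f$ is separated by the prototype $g$. We therefore have to control the optimal alignments of an arbitrary prototype. We do so by adapting the polynomial method for Sperner capacity [15], [16]. We also use the linear-size codes of [17].

The upper bound combines a doubling step like that of Babai and Szemerédi [18] with the norm-minimization argument of the mean ergodic theorem. That a set with uniformly small displacement under a group is close to an invariant set is known [19]. Here the permutations of small displacement do not form a group, and a suitable group has to be produced at low cost. The arguments for random prototypes are related to the isolation lemma [20] and its injective proof [21].

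## III. Prototypes for an arbitrary stream of graphs

Section III-A describes the two constructions. Section III-B states their properties and derives the main theorem.

### A. The two constructions

#### 1) Growing a subgraph

Identify an array $X$ with the subset $\{(e,X(e)):X(e)\ne0\}$ of $E=\Omega\times(\mathcal A\setminus\{0\})$. For $H\subseteq X$ and $\sigma\in S_N$, define

$$V(H)=\{\sigma:\sigma H\subseteq X\},\qquad D_\sigma=\{e\in X:\sigma e\notin X\},\qquad \rho(H)=\max_{\sigma\in V(H)}|D_\sigma| .$$

The copies of $X$ containing $H$ are the sets $\sigma^{-1}X$ with $\sigma\in V(H)$. Hence, if $\rho(H)=0$, then $X$ is the only such copy.

We reach this state by enlarging $H$ repeatedly, halving $\rho$ each time. The final $H$ may have order $N^2$ elements, but each enlargement has a short description. To express this, call a map from subsets of $E$ to subsets of $E$ a *rule*. A rule has no access to $X$.

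#### 2) Hiding the value of a linear map

Let $p$ be the least prime larger than $q$. Lemma 5 in Appendix A provides an absolute constant $\delta>0$ and linear maps $B:\mathbb F_p^K\to\mathbb F_p^m$ with

$$|\operatorname{supp}B^\top y|\ge\delta K\quad\text{for all }y\ne0. \tag{1}$$

Here $m$ is any power of two and $K=4km$, where $k$ is a constant chosen later. The map $B$ is computed by $O(K)$ gates, each forming a linear combination of one or two distinct earlier variables.

Write one equation for each gate, and one equation setting each output to zero. By inserting copy gates, we may assume that the outputs are gate variables and that each variable occurs in at most three equations. The input parts $u_{\rm in}$ of the solutions $u$ form $\ker B$. We turn this system into an array in four steps.

*Cells.* A variable $v$ has a cell of $p$ vertices $(v,a)$, $a\in\mathbb F_p$. An equation has a cell with one vertex for each of its at most $p^2$ local solutions $s$. The vertex $s$ is joined by the letter $1$ to $(v,s_v)$ for each variable $v$ of the equation. Number the cells $1,\dots,J$, with the $K$ input cells first. Then $J=O(K)$.

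*Blocks.* Add anchor vertices $a_1,\dots,a_J$, indexed modulo $J$. Take the largest $m$ for which cells and anchors fit into $N$ vertices, so that $K=\Omega(N)$. For $1\le j\le L+L'$, *block* $(i,j)$ consists of the pairs joining cell $i$ to $a_{i+j}$. Both $L$ and $L'$ will be $O(\log N)$.

*Frame and mask.* Each block with $j>L$ is filled with one fixed letter. These blocks form the *frame*. All remaining pairs get the letter $0$, and singletons, if present, get $1$. Call the resulting array $F$. A *mask* $A\in\mathcal A^{K\times L}$ fills block $(i,j)$ with $A_{ij}$ for $i\le K$ and $j\le L$. This gives an array $X(A)$.

*Pointers.* For each $i\le K$, choose $x_i\in\mathbb F_p$ and a symbol

$$\xi_i=(j,b)\in\Sigma_i:=\{(j,b):j\le L,\ b\in\mathcal A\setminus\{A_{ij}\}\}.$$

In block $(i,j)$, replace the letter on the pair containing $(i,x_i)$ by $b$. Call the result $X(A,\xi,x)$, and its graph $g(A,\xi,x)$.

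These graphs have maximum degree $O(\log N)$. Translating all cells by a solution $u$ preserves $X(A)$ and sends $X(A,\xi,x)$ to $X(A,\xi,x+u_{\rm in})$. Therefore

$$Bx=Bx'\quad\Longrightarrow\quad g(A,\xi,x)=g(A,\xi,x'). \tag{2}$$

### B. Theoretical results

**Theorem 1.** *For every $q\ge2$ there are $c,C>0$ such that, for all large $N$,*

$$e^{cN}\ \le\ M^*(N)\ \le\ e^{CN\log^3N}.$$

We begin with the upper bound. The first lemma shows that a few permutations confine all remaining embeddings to a group whose orbits nearly respect $X$.

**Lemma 1.** *Let $H_0\subseteq X\subseteq E$ with $\rho(H_0)\ge1$. There are $\ell=O(\log N)$ permutations $\pi_j$ such that the sets $H_{j+1}=H_j\cup\pi_jH_j$ stay inside $X$, and the orbits $O\subseteq E$ of the group generated by $V(H_\ell)$ satisfy*

$$\sum_O\min\{|O\cap X|,|O\setminus X|\}\le3\rho(H_0).$$

**Lemma 2.** *There is a family of $e^{O(N\log^2N)}$ rules with the following property. Whenever $H\subseteq X\subseteq E$, one of the rules maps $H$ to a set $H'$ with $H\subseteq H'\subseteq X$ and $\rho(H')\le\rho(H)/2$.*

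**Proposition 1.** *There is a set of $e^{O(N\log^3N)}$ prototypes for which $\zeta$ is injective.*

For the lower bound, draw $A$ uniformly, and then draw the $\xi_i\in\Sigma_i$ independently and uniformly.

**Lemma 3.** *The constant $k$ and $L=O(\log N)$ can be chosen so that the following holds for every frame and every $r\in\mathcal G$. With probability at least $1-e^{-cN}$, the distance $d(g(A,\xi,x),r)$ is the same for all $x\in\mathbb F_p^K$.*

**Lemma 4.** *Given $k$ and $L$, there are $L'=O(\log N)$, a frame and a vector $x^*$ such that*

$$d\big(g(A,\xi,0),\,g(A',\xi',x^*)\big)\ge cN\quad\text{for all }A,\xi,A',\xi'.$$

Taking $g=g(A,\xi,0)$ and $\tilde g=g(A,\xi,x^*)$ gives the next statement.

**Proposition 2.** *There are distributions $Q,\widetilde Q$ on graphs of maximum degree $O(\log N)$, with supports at distance at least $cN$, and a coupling $(g,\tilde g)$ of them such that*

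$$\mathbb P\big(d(g,r)\ne d(\tilde g,r)\big)\le e^{-cN}\quad\text{for every }r\in\mathcal G.$$

If $M<e^{cN}$, a union bound yields two graphs at distance at least $cN$ with the same representation. Together with Proposition 1, this proves Theorem 1.

The distributions in Proposition 2 do not depend on the prototypes. Consequently, even full knowledge of $Q$ and $\widetilde Q$ does not help to select them.

**Corollary 1.** *Let $R$ be any set of $M$ prototypes chosen independently of the monitored stream, for instance from a training set. Consider any detector based on $(y_t)$. Its probability of raising an alarm during $[\tau,\tau+T)$ after a change from $Q$ to $\widetilde Q$ exceeds the same probability without a change by at most $TMe^{-cN}$.*

Indeed, couple the two streams from time $\tau$ on by independent copies of $(g,\tilde g)$. The embedded streams then agree before time $\tau+T$, except with probability $TMe^{-cN}$. In the graph domain, the test $g_t\notin\operatorname{supp}Q$ detects the same change immediately and never raises a false alarm.

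## IV. Random prototypes

We now identify two situations in which few prototypes suffice. A *random prototype* is the graph of a uniformly random array.

### A. Large changes

**Proposition 3.** *For $g\neq f$ and a random prototype $r$,*

$$\mathbb P\big(d(g,r)=d(f,r)\big)\le \frac{CN^{3/2}\sqrt{\log N}}{d(g,f)} .$$

### B. A special case: noisy graphs

Call a graph *$\lambda$-rigid* if its copies satisfy $|X\triangle\sigma X|\ge\lambda N|\operatorname{supp}\sigma|$ for all $\sigma\in S_N$. These are the dense robustly self-ordered graphs of [22].

Call a random graph *$\theta$-noisy* if it comes from an array with independent entries, none of which takes any one value with probability above $1-\theta$. Any graph becomes noisy when its attributes are independently corrupted at a constant rate.

**Proposition 4.** *Fix $\lambda>0$. Uniformly over $\lambda$-rigid $g$ and all $f\ne g$, a random prototype satisfies*

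$$\mathbb P\big(d(g,r)=d(f,r)\big)\le1-1/q+o(1).$$

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $\theta>0$. Let $R$ consist of $\lceil CN^2/\log N\rceil$ independent random prototypes, with $C$ large enough. Each of the following holds with probability at least $1-e^{-cN}$.*

*(a) All $g,f\in\mathcal G$ with $\zeta(g)=\zeta(f)$ satisfy $d(g,f)\le N^{3/2+\varepsilon}$.*

*(b) A $\theta$-noisy graph, drawn independently of $R$, shares its representation with no other graph in $\mathcal G$.*

*Any choice of prototypes achieving (a), or achieving (b) for uniform arrays, has size $\Omega(N^2/\log N)$.*

In particular, if $Q$ and $\widetilde Q$ are mixtures of $\theta$-noisy laws, then $g_1,\dots,g_T$ can be recovered from $y_1,\dots,y_T$ except with probability $Te^{-cN}$. Every graph-domain detector can then be reproduced from the embedded stream.

## V. Conclusions

For categorical graphs with non-identified vertices, Assumption (A3) of [1] requires $\exp(N^{1+o(1)})$ prototypes. With subexponentially many, some changes of linear size are lost, however the prototypes are selected. For noisy graphs, the order $N^2/\log N$ known for identified vertices is enough.

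These results are asymptotic, and they concern the exact unit-cost distance over a fixed alphabet. Two gaps remain. One is the factor $\log^3N$ in the exponent of Theorem 1. The other is the best worst-case resolution of polynomially many prototypes, which we have located between $cN$ and $N^{3/2+\varepsilon}$ edits.

## Appendix A. Two auxiliary facts

The first fact is the transpose of the recursive code construction in [17]. We include a proof over $\mathbb F_p$.

**Lemma 5.** *For every $k\ge1$ and every power of two $m$, there is a linear map $B:\mathbb F_p^{K}\to\mathbb F_p^m$, with $K=4km$, that is computed by $O(K)$ gates and satisfies (1) with $\delta=2^{-22}$.*

*Proof.* Write $|y|$ for Hamming weight, and put $\delta_0=2^{-20}$.

**1.** Let each of $m\ge2$ columns pick eight of $m/2$ rows independently and uniformly. Let $W_m$ be the 0–1 matrix of picked entries. The probability that some $s$ columns make more than $2s$ repeated picks is at most

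$$\binom ms\binom{8s}{2s}(16s/m)^{2s}\le(2^{16}es/m)^s .$$

The sum over $1\le s\le\delta_0m$ is less than one, so we can fix $W_m$ with no such set of columns. Any $s\le\delta_0m$ columns then pick at least $4s$ rows exactly once. In particular, $|W_my|\ge2|y|$ whenever $|y|\le\delta_0m$.

**2.** Define $B_m$ on $\mathbb F_p^m\times\mathbb F_p^{2m}\times\mathbb F_p^m$ by $B_m(x,x',x'')=x$ if $m\le1/\delta_0$, and otherwise by

$$B_m(x,x',x'')=x+W_m^\top B_{m/2}\big(x'+W_{2m}^\top x''\big).$$

This uses $O(m)$ gates. We show by induction that $|B_m^\top y|\ge\delta_0m$ for $y\ne0$. The base case is clear.

In the recursive case, $B_m^\top y=(y,z,W_{2m}z)$ with $z=B_{m/2}^\top W_my$. If $|y|<\delta_0m$, then $W_my\ne0$, so $|z|\ge\delta_0m/2$. If also $|z|<\delta_0m$, then $|W_{2m}z|\ge2|z|\ge\delta_0m$.

Finally, let $B$ apply $B_m$ to the sum of $k$ input vectors. ∎

**Lemma 6.** *Fill disjoint sets of positions, called blocks, with one random letter each. Suppose that the letters are independent and that none takes any one value with probability above $1-\theta$. Fix all other positions. If $\sigma$ sends some position of each of $j$ blocks outside its own block, then the resulting array satisfies*

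$$\mathbb P\big(|X\triangle\sigma X|<\theta j/6\big)\le e^{-\theta j/24}.$$

*Proof.* Choose such a position $e$ in each of the $j$ blocks. Draw an arc from its block to the block containing $\sigma e$, if there is one. This digraph has no loops and has out-degree at most one, so it is 3-colourable.

Take an independent set of at least $j/3$ of the chosen blocks, and condition on all other letters. The corresponding events $X(e)\ne X(\sigma e)$ are independent, and each has probability at least $\theta$. Chernoff's bound concludes the proof. ∎

## Appendix B. Proofs of the upper bound in Section III

Put $\nu=|E|\le qN^2$.

### A. Proof of Lemma 1

**1.** Permutations act isometrically on $\mathbb R^E$, with $\sigma\mathbf 1_X=\mathbf 1_{\sigma X}$. Start from $\phi_0=\mathbf 1_X$. Given $H_j$ and $\phi_j$, choose $\pi_j\in V(H_j)$ maximizing $d_j=\|\pi_j\phi_j-\phi_j\|_2$. Set

$$H_{j+1}=H_j\cup\pi_jH_j\subseteq X,\qquad \phi_{j+1}=\tfrac12(\phi_j+\pi_j\phi_j).$$

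Let $\mathcal C_j$ be the convex hull of $\{\sigma\phi_j:\sigma\in V(H_j)\}$. It contains $\phi_j$. If $\sigma\in V(H_{j+1})$, then both $\sigma$ and $\sigma\pi_j$ lie in $V(H_j)$. Hence $\mathcal C_{j+1}\subseteq\mathcal C_j$. In particular, $\phi_j\in\mathcal C_0$, which gives

$$\|\phi_j-\mathbf 1_X\|_1\le2\rho(H_0). \tag{3}$$

**2.** Define $\Delta_j=\|\phi_j\|_2^2-\min_{\psi\in\mathcal C_j}\|\psi\|_2^2\ge0$. Any $\psi\in\mathcal C_j$ has the form $\mathbb E[\sigma\phi_j]$ for a random $\sigma\in V(H_j)$, and

$$\|\phi_j\|_2^2-\|\psi\|_2^2=\mathbb E\|\sigma\phi_j-\psi\|_2^2\le\mathbb E\|\sigma\phi_j-\phi_j\|_2^2\le d_j^2 .$$

Thus $\Delta_j\le d_j^2$. The parallelogram law gives $\|\phi_{j+1}\|_2^2=\|\phi_j\|_2^2-d_j^2/4$. Since the sets $\mathcal C_j$ decrease,

$$0\le\Delta_{j+1}\le\Delta_j-d_j^2/4\le\tfrac34\Delta_j .$$

It follows that $d_j^2\le4\Delta_j\le4(3/4)^j\nu$. So $d_\ell\le\nu^{-2}$ for some $\ell=O(\log\nu)$.

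**3.** Now $|\phi_\ell(\sigma e)-\phi_\ell(e)|\le\nu^{-2}$ for all $e\in E$ and $\sigma\in V(H_\ell)$. Two points of an orbit $O$ are connected by fewer than $\nu$ such steps. Hence $\phi_\ell$ is within $1/\nu$ of a constant $c_O$ on $O$. Using $|1-c_O|+|c_O|\ge1$ and (3), we get

$$\sum_O\min\{|O\cap X|,|O\setminus X|\}\le\sum_O\sum_{e\in O}|\mathbf 1_X(e)-c_O|\le2\rho(H_0)+1\le3\rho(H_0).\qquad∎$$

### B. Proof of Lemma 2

The identity rule handles $\rho(H)=0$. Otherwise, put $\rho=\rho(H)$ and apply Lemma 1 with $H_0=H$. Let $\Gamma$ be the group generated by $V(H_\ell)$.

**1.** The orbits of $\Gamma$ are those of a subgroup with $O(\log\nu)$ generators. This is standard; see [23]. To verify it, take $\Gamma'\le\Gamma$, and call a $\Gamma'$-orbit *incomplete* if it is not a $\Gamma$-orbit. Its stabilizer is a proper subgroup of $\Gamma$, so a uniform element of $\Gamma$ moves it with probability at least $1/2$.

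Some element therefore moves at least half of the incomplete orbits. Adjoining this element merges each of them with another incomplete orbit. The number of incomplete orbits falls by at least a quarter, and we iterate.

**2.** Identify $E$ with $\{0,\dots,\nu-1\}$, and fix a prime $P\in[4\nu,8\nu]$. A *piece* is either a singleton or a set

$$\{e\in O:(ae+b)\bmod P<s\},$$

where $O$ is a $\Gamma$-orbit and $0\le a,b,s<P$. Given the orbits, there are $O(\nu^4)$ pieces.

Put $h_O=\min\{|O\cap X|,|O\setminus X|\}$ and $h=\sum_Oh_O\le3\rho$. Every $\sigma\in V(H_\ell)$ preserves each orbit, so

$$|D_\sigma\cap O|\le h_O. \tag{4}$$

If $h=0$, we can take $H'=H_\ell$. Assume $h>0$.

**3.** Draw a random piece $Z$ by first choosing $O$ with probability $h_O/h$.

If $h_O=|O\cap X|$, let $Z$ be a uniform singleton in $O\cap X$. It meets $D_\sigma$ with probability $|D_\sigma\cap O|/h_O$.

Otherwise, take $s=\lfloor P/(4h_O)\rfloor$ and uniform $a,b$. The elements of $O$ are then selected pairwise independently, with probability $\beta\in[1/(8h_O),1/(4h_O)]$. By (4), the set $(D_\sigma\cap O)\cup(O\setminus X)$ has at most $2h_O$ elements. A given $e\in D_\sigma\cap O$ is its only selected element with probability at least $\beta(1-2h_O\beta)\ge1/(16h_O)$. These events are disjoint for different $e$.

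Summing over the orbits, every $\sigma\in V(H_\ell)$ with $|D_\sigma|>\rho/2$ satisfies

$$\mathbb P\big(Z\subseteq X,\ Z\cap D_\sigma\ne\emptyset\big)\ge\frac{|D_\sigma|}{16h}\ge\frac1{96}.$$

**4.** By averaging, for any collection of these permutations, some piece inside $X$ meets $D_\sigma$ for at least a $1/96$ fraction of them. Greedy selection gives $O(\log N!)$ pieces inside $X$ that meet all these sets $D_\sigma$.

Let $H'$ be the union of these pieces with $H_\ell$. If $H'$ meets $D_\sigma$, then $\sigma\notin V(H')$. Hence $\rho(H')\le\rho/2$.

The set $H'$ is determined by $H$, by $O(\log N)$ permutations, and by the indices of $O(N\log N)$ pieces. These data have $e^{O(N\log^2N)}$ possible values, and each value defines a rule. ∎

### C. Proof of Proposition 1

**1.** Let $\mathcal R$ consist of all compositions of at most $\lfloor\log_2\nu\rfloor+1$ rules from Lemma 2, including the identity. Then $|\mathcal R|=e^{O(N\log^3N)}$. For any $H\subseteq X$, some rule in $\mathcal R$ extends $H$ inside $X$ to a set contained in no other copy of $X$.

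Let $R$ consist of the graphs of all arrays of the form $\Psi_2(\Psi_1(\emptyset))\cup S$, where $\Psi_1,\Psi_2\in\mathcal R$ and $|S|\le1$.

**2.** Suppose $\zeta(g)=\zeta(f)$. Write $|g|$ for the number of non-null positions of $g$. The empty prototype shows that $|g|=|f|$. Moreover, $d(g,r)\ge|g|-|r|$, with equality exactly when a copy of $g$ contains a copy of $r$. So $g$ and $f$ contain the same members of $R$.

**3.** Fix $X\in g$. Choose $H_1=\Psi_1(\emptyset)\subseteq X$ contained in no other copy of $g$. By Part 2, some $Y\in f$ contains $H_1$. Choose $H_2=\Psi_2(H_1)$, with $H_1\subseteq H_2\subseteq Y$, contained in no other copy of $f$.

Some copy of $g$ contains $H_2$, and this copy must be $X$. For each $e\in X$, some copy of $f$ therefore contains $H_2\cup\{e\}$, and this copy must be $Y$. Thus $X\subseteq Y$. The two sets have equal size, so $g=f$. ∎

## Appendix C. Proofs of the lower bound in Section III

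### A. Proof of Lemma 3

**1.** We first relax the alignment problem by also optimizing over $x$. Order the at most $N!$ copies $w$ of $r$. Pointers occupy distinct positions, so

$$|w\triangle X(A,\xi,x)|=|w\triangle X(A)|+\sum_{i\le K}\chi_i(w,\xi_i,x_i),\qquad \chi_i\in\{-1,0,1\}.$$

For $\xi_i=(j,b)$, we have $\chi_i=-1$ exactly when $w$ has the letter $b$ at the pointer position. Define

$$\kappa(w,\xi)=|w\triangle X(A)|+\sum_{i\le K}\min_{x_i}\chi_i(w,\xi_i,x_i).$$

Let $w_\xi$ be the first copy minimizing $\kappa(\cdot,\xi)$. Then

$$d(g(A,\xi,x),r)\ge\kappa(w_\xi,\xi)\quad\text{for all }x. \tag{5}$$

Call $(j,b)\in\Sigma_i$ *free for $w$* if $w$ has the letter $b$ at two or more positions of block $(i,j)$. Let $\Phi_i(w)$ be the set of free symbols. A free symbol attains the least possible value $\chi_i=-1$ at two or more values of $x_i$.

**2.** We fix the constants. Put $\alpha=1/(4(q-1))$. Choose $\gamma>0$ small enough that

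$$(1-\alpha)^{(\delta-2\gamma)K}\sum_{j\le2\gamma K}\binom Kj\le e^{-\alpha\delta K/2}. \tag{6}$$

Let $\omega$ be a primitive $p$th root of unity, and put $\vartheta=\max_{0<j<p}|1+\omega^j|/2<1$. Since $m=K/(4k)$, we can choose $k$ so that

$$p^m\le e^{\alpha\delta K/4},\qquad p^m\vartheta^{\gamma K}<1. \tag{7}$$

**3.** Call $i$ *poor for $w$* if $|\Phi_i(w)|<L/4$. Since $p>q$, a fixed $w$ repeats some letter in each mask block. The random letter $A_{ij}$ differs from that letter with probability at least $1/2$, and the block then supplies a free symbol.

By Hoeffding's inequality, each $i$ is poor with probability at most $e^{-L/8}$, independently of the other indices. For a sufficiently large $L=O(\log N)$, the probability that some $w$ has more than $\gamma K$ poor indices is at most

$$N!\,2^Ke^{-\gamma KL/8}\le e^{-K}.$$

From now on, fix a mask outside this event.

**4.** The alignment $w_\xi$ depends on $\xi$, so it could in principle avoid free symbols. We show that it rarely does. For every $I\subseteq[K]$, we claim that

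$$\mathbb P_\xi\big(\text{every }i\in I\text{ is not poor for }w_\xi\text{ and has }\xi_i\notin\Phi_i(w_\xi)\big)\le(1-\alpha)^{|I|}. \tag{8}$$

Fix the coordinates of $\xi$ outside $I$, and let $\mathcal B$ be the set of vectors in this event. Identify each $\Sigma_i$ with a set of $\Lambda=(q-1)L$ real numbers. For $\xi\in\mathcal B$, define

$$P_\xi(z)=\prod_{i\in I}\ \prod_{a\in\Sigma_i\setminus(\Phi_i(w_\xi)\cup\{\xi_i\})}(z_i-a).$$

Its degree in each variable is less than $\Lambda-\lceil L/4\rceil$, and $P_\xi(\xi)\ne0$.

Suppose that $\xi'\in\mathcal B\setminus\{\xi\}$ and $P_\xi(\xi')\ne0$. Wherever $\xi'$ differs from $\xi$, its symbol is free for $w_\xi$. This has two consequences:

- $\kappa(w_\xi,\xi')\le\kappa(w_\xi,\xi)$, because free symbols attain the least possible cost.
- $w_{\xi'}\ne w_\xi$, because no $\xi'_i$ with $i\in I$ is free for $w_{\xi'}$.

In lexicographic order, we therefore have

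$$\big(\kappa(w_{\xi'},\xi'),\,w_{\xi'}\big)<\big(\kappa(w_\xi,\xi'),\,w_\xi\big)\le\big(\kappa(w_\xi,\xi),\,w_\xi\big).$$

Sort $\mathcal B$ by the pair $(\kappa(w_\xi,\xi),w_\xi)$. The matrix $(P_\xi(\xi'))$ becomes triangular with nonzero diagonal, so the polynomials are linearly independent. Hence

$$|\mathcal B|\le(\Lambda-\lceil L/4\rceil)^{|I|}\le\big((1-\alpha)\Lambda\big)^{|I|},$$

which proves (8).

**5.** Call an index $i$ *free* if $\xi_i\in\Phi_i(w_\xi)$. Fix $y\ne0$, and suppose that $\operatorname{supp}B^\top y$ contains at most $\gamma K$ free indices. Delete from it the free indices and those poor for $w_\xi$, at most $2\gamma K$ in all. By (1), the remaining set $I$ has at least $(\delta-2\gamma)K$ elements, and it satisfies the event in (8).

By (6) and a union bound over the deleted set, this has probability at most $e^{-\alpha\delta K/2}$. By (7), except with probability $e^{-\alpha\delta K/4}$, the support of $B^\top y$ contains more than $\gamma K$ free indices for every $y\ne0$.

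**6.** Assume that this holds. Draw $x'$ with independent coordinates. If $i$ is free, let $x_i'$ be uniform on two minimizers of $\chi_i(w_\xi,\xi_i,\cdot)$. Otherwise, let it be a fixed minimizer. Every outcome satisfies

$$|w_\xi\triangle X(A,\xi,x')|=\kappa(w_\xi,\xi).$$

For $y\ne0$ we have $|\mathbb E\,\omega^{\langle B^\top y,x'\rangle}|\le\vartheta^{\gamma K}$. Fourier inversion and (7) give, for every $x$,

$$\mathbb P(Bx'=Bx)\ge p^{-m}\big(1-p^m\vartheta^{\gamma K}\big)>0.$$

By (2), equality holds in (5) for every $x$. The total failure probability is at most $e^{-K}+e^{-\alpha\delta K/4}\le e^{-cN}$. ∎

### B. Proof of Lemma 4

**1.** We first choose $x^*$. The linear map $u\mapsto Bu_{\rm in}$ vanishes on the solutions of the system, so it factors through the vector of residuals. Hence there is a fixed vector in $\mathbb F_p^m$ for each equation such that $Bu_{\rm in}$ is always a combination of the vectors of the equations violated by $u$.

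List these vectors together with the columns of $B$. The list has at most $J$ entries. Since $J=O(K)$ and $m=\Omega(K)$, a small constant $\eta\in(0,1)$ satisfies

$$p^{12\eta K}\sum_{j\le12\eta K}\binom Jj<p^m .$$

By (1), $B$ is onto. We can therefore choose $x^*$ so that $Bx^*$ is not a combination of $12\eta K$ or fewer listed vectors.

**2.** Choose the frame letters independently and uniformly. Suppose that $\pi$ sends a vertex $v$ out of its cell $i$. Then it sends $\{v,a_{i+j}\}$ out of block $(i,j)$, unless $\pi v=a_{i+j}$. So a permutation that fails to preserve at least $\eta K$ cells disturbs at least $\eta K(L'-1)$ frame blocks.

Apply Lemma 6 with $\theta=1/2$, and take a union bound over $S_N$. For a sufficiently large $L'=O(\log N)$, some frame satisfies

$$|F\triangle\pi F|\ge2pKL+K$$

for all such permutations. Fix this frame.

**3.** Let $X=X(A,\xi,0)$ and $X'=X(A',\xi',x^*)$. Suppose that $|\pi X\triangle X'|\le\eta K$. Both arrays differ from $F$ in at most $pKL$ positions. By Part 2, $\pi$ preserves all but $\eta K$ cells.

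Call a cell *clean* if $\pi$ preserves it and no position of $\pi X\triangle X'$ meets it. At most $3\eta K$ cells are not clean. For a variable with a clean cell, define $u_v$ by $\pi(v,0)=(v,u_v)$. For other variables, put $u_v=0$.

Suppose that the cells of an equation and of all its variables are clean. Then $\pi$ maps the zero local solution to a local solution adjacent to each $(v,u_v)$. So $u$ satisfies this equation. Each variable occurs in at most three equations, and hence $u$ violates at most $9\eta K$ equations.

**4.** In $X(A)$, all vertices of an input cell have the same multiset of incident letters. This is because blocks are constant, and each value of a gate argument occurs in equally many local solutions. The pointer changes this multiset for exactly one of the $p\ge3$ vertices.

In a clean input cell $i$, the permutation $\pi$ must therefore map the pointer vertex of $X$ to that of $X'$. This means that $u_i=x_i^*$. It follows that

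$$Bx^*=Bu_{\rm in}+B(x^*-u_{\rm in})$$

is a combination of at most $9\eta K+3\eta K$ listed vectors, contrary to Part 1. Thus the distance exceeds $\eta K=\Omega(N)$. ∎

## Appendix D. Proofs of Section IV

Fix $G_0\in g$ and $G_1\in f$ with $|G_0\triangle G_1|=d(g,f)$. An *alignment of type $s$* is a pair $a=(\pi,s)\in S_N\times\{0,1\}$, with array $X_a=\pi G_s$. Order the alignments, with type $0$ first.

Let $H$ be a uniform array. An alignment is *optimal* if it minimizes $|H\triangle X_a|$. The *winner* $a=(\pi,s)$ is the first optimal alignment. A *tie*, meaning $d(g,r)=d(f,r)$ for the graph $r$ of $H$, occurs exactly when both types have optimal alignments.

We repeatedly use the following observation. Suppose that entries of $H$ are changed to agree with an optimal $X_b$. The new optimal alignments are then exactly the old ones that agree with $X_b$ at the changed positions. In particular, moving $H$ towards the winner preserves the winner.

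### A. Proof of Proposition 3

**1.** Call $e\in\Omega$ *matched* if $H(\pi e)=G_s(e)$. Call it *contested* if it is matched and some optimal $b$ has $X_b(\pi e)\ne G_s(e)$.

If $e$ is unmatched, setting $H(\pi e)=G_s(e)$ makes it matched and uncontested. The winner is preserved, so this operation is at most $(q-1)$-to-one. Consequently,

$$\mathbb P(e\text{ contested})\le\frac{q\,\mathbb P(e\text{ matched})-1}{q-1}\le2\big(\mathbb P(e\text{ matched})-1/q\big). \tag{9}$$

The number of matched positions is the maximum of $2N!$ binomial variables of mean $n/q$. Its expectation is at most $n/q+\sqrt{(n/2)\log(2N!)}$. Hence the expected number of contested positions is $O(N^{3/2}\sqrt{\log N})$.

**2.** Let $\mathcal E_D$ be the event that, whenever $|X_b\triangle X_{b'}|\ge D$, the array $H$ agrees with $X_b$ on at least a $1/(2q)$ fraction of $X_b\triangle X_{b'}$. For $D\ge CN\log N$, Chernoff's bound and a union bound show that $\mathcal E_D$ fails with probability at most $e^{-D/(16q)}$.

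On $\mathcal E_D$, an optimal $b$ with $|X_a\triangle X_b|\ge D$ produces at least $D/(2q)$ contested positions. Markov's inequality gives

$$\mathbb P\big(\text{some optimal }b\text{ has }|X_a\triangle X_b|\ge D\big)=O\big(N^{3/2}\sqrt{\log N}/D\big). \tag{10}$$

For smaller $D$ this bound is trivial. A tie implies the event in (10) with $D=d(g,f)$. ∎

### B. Proof of Proposition 4

By Proposition 3, we may assume that $d(g,f)\le N^{1.6}$. Rigidity then gives

$$|X_{(\pi,s)}\triangle X_{(\pi',s')}|\le N^{1.8}\quad\Longrightarrow\quad |\{u:\pi u\ne\pi'u\}|\le3N^{0.8}/\lambda. \tag{11}$$

**1.** We first show that the winner cannot bias a single row. Fix $\eta>0$, a vertex $v$, a set $U\subseteq[N]\setminus\{v\}$ and a map $z:U\to\mathcal A$. We claim that

$$\Big|\,|\{u\in U:H(\{\pi v,\pi u\})=z(u)\}|-|U|/q\,\Big|\le\eta N \tag{12}$$

except with probability $e^{-cN}$.

Select each position independently with probability $\beta=N^{-3/4}$. Obtain $H'$ from $H$ by copying $X_a$ at the selected positions. This preserves the winner. If an array $h$ agrees with its own winner at $j$ positions, then

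$$\mathbb P(H'=h)\le q^{-n}(1+(q-1)\beta)^j(1-\beta)^{n-j}\le q^{-n}e^{\beta(qj-n)}. \tag{13}$$

Except with probability $e^{-cN}$, the following three statements hold.

(i) The array $H'$ agrees with $X_a$ on at most $n/q+N^{1.6}$ positions.

(ii) No vertex belongs to more than $\eta N/4$ selected positions.

(iii) Every $b$ with $|X_a\triangle X_b|\ge N^{1.8}$ has $|H'\triangle X_b|>|H'\triangle X_a|+2N$.

The first two follow from binomial tail bounds and union bounds. For (iii), the event $\mathcal E_{N^{1.8}}$ supplies $N^{1.8}/(2q)$ positions where $H=X_b\ne X_a$. At least $N^{1.05}/(4q)$ of them are selected, except with probability $e^{-cN^{1.05}}$. Each of these raises the gap between the two distances by two, and no selected position lowers it. A union bound over $b$ gives (iii).

For an array $h$ and a vertex $y$, set all positions containing $y$ to zero, and let $\pi_y$ be the permutation of the resulting winner. Let $\mathcal B$ be the set of arrays $h$ for which some $y$ satisfies

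$$\Big|\,|\{u\in U:\pi_yu\ne y,\ h(\{y,\pi_yu\})=z(u)\}|-|U|/q\,\Big|\ge\eta N/2 .$$

For uniform $h$, the permutation $\pi_y$ is independent of the erased entries. Hoeffding's inequality gives $|\mathcal B|\le q^ne^{-cN}$.

Erasing changes each distance by at most $N$. For $h=H'$, statement (iii) and (11) therefore show that $\pi_y$ and $\pi$ differ on $o(N)$ vertices. If (12) fails while (i)–(iii) hold, then $H'\in\mathcal B$, with $y=\pi v$. By (13) and (i), this has probability at most $e^{qN^{0.85}-cN}$. The claim follows.

**2.** Let *row $(v,s)$* be the word $u\mapsto G_s(\{v,u\})$, with the entry $0$ at $u=v$. Call two rows *far* if they differ in at least $\lambda N/4$ entries.

Fix $v$. We claim that, with probability $1-o(1)$, no optimal $(\pi',s')$ has row $(v',s')$ far from row $(v,s)$, where $v'=\pi'^{-1}\pi v$.

Apply (12), with arbitrarily small $\eta$, to the rows $(v,0)$ and $(v,1)$. By (9), the expected number of contested pairs containing $v$ is $o(N)$.

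Next apply (12) to all $4N$ choices of $(s,v',s')$. Here $U$ is the set of $u\ne v$ at which the two rows differ, and $z$ is the restriction of row $(v,s)$. With probability $1-o(1)$, whenever the rows are far, at least $\lambda N/(5q)$ of the pairs $\{v,u\}$ with $u\in U$ are matched. By (10) and (11), we may also assume that every optimal $\pi'$ agrees with $\pi$ outside $o(N)$ vertices.

A matched pair $\{v,u\}$ with $u\in U$ and $\pi'u=\pi u$ is contested. So far rows force at least $\lambda N/(6q)$ contested pairs containing $v$. Markov's inequality proves the claim.

**3.** Suppose that some row $(v,0)$ is far from every row of $G_1$. In a tie, the winner has type $0$ and another optimal alignment has type $1$. Part 2 then shows that a tie has probability $o(1)$.

**4.** Otherwise, choose for each $v$ a row $(\varphi v,1)$ that is not far from $(v,0)$. Rigidity, applied to transpositions, shows that distinct rows of $G_0$ differ in at least $\lambda N-1$ entries. Hence $\varphi$ is a permutation, and $(v,0)$ is far from every row other than itself and $(\varphi v,1)$.

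Since $g\ne f$, some position $e$ has $G_0(e)\ne G_1(\varphi e)$. Apply Part 2 to the vertices of $e$. In a tie, outside an event of probability $o(1)$, there is a position $e^*$ such that

$$\pi'e=e^*\ \text{ for every optimal }(\pi',0),\qquad \pi'\varphi e=e^*\ \text{ for every optimal }(\pi',1).$$

The letter $H(e^*)$ differs from at least one of $G_0(e)$ and $G_1(\varphi e)$. Replace it by such a letter. Only one type remains optimal, so the new array has no tie. Any of its optimal alignments determines $e^*$, so the operation is at most $(q-1)$-to-one. Thus

$$\mathbb P(\text{tie})-o(1)\le(q-1)\big(1-\mathbb P(\text{tie})\big),$$

which is the required bound. ∎

### C. Proof of Theorem 2

**1.** By Proposition 3, a pair at distance above $N^{3/2+\varepsilon}$ ties on one prototype with probability at most $N^{-\varepsilon/2}$. Statement (a) therefore fails with probability at most $q^{2n}N^{-\varepsilon M/2}\le e^{-N}$, if $C$ is large enough.

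**2.** A permutation moving $j$ vertices moves at least $j(N-2)/2$ pairs. Apply Lemma 6 with one-position blocks. A $\theta$-noisy graph is $(\theta/13)$-rigid, except with probability

$$\sum_{j\ge2}N^je^{-\theta j(N-2)/48}\le e^{-cN}.$$

Fix such a rigid $g$. Part 1, with $\varepsilon=0.1$, handles all $f$ with $d(g,f)>N^{1.6}$. There are at most $(qn)^{N^{1.6}}$ other graphs $f\ne g$. By Proposition 4, each has $\zeta(f)=\zeta(g)$ with probability at most $(1-1/(2q))^M$. A union bound proves (b).

**3.** The map $\zeta$ takes at most $(n+1)^M$ values. The graphs in a ball of radius $o(N^2)$ have $q^{o(n)}$ copies in total. Either (a), or (b) for uniform arrays, therefore forces $(n+1)^M\ge q^{(1-o(1))n}$. This gives $M=\Omega(N^2/\log N)$. ∎
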